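# A SHORT CONVERGENCE PROOF FOR JUNG'S OPTIMIZATION ALGORITHMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a strictly pseudocontractive mapping that is defined on a closed subspace of a real Hilbert space and has a fixed point. Jung gave an implicit and an explicit algorithm for minimizing a strongly convex function $\frac{\mu}{2}\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)$ over the fixed points of $T$. Here $A$ is bounded, self-adjoint and strongly positive, and $h'$ is a sufficiently small multiple of a contraction. He proved that the explicit algorithm converges strongly if its parameters tend to zero, their sum diverges, and the iterates are weakly asymptotically regular. We give a short, self-contained proof that uses neither the implicit algorithm nor Banach limits. His two other theorems follow from the same computation.

*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

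*Key words and phrases.* Strictly pseudocontractive mapping, weak asymptotic regularity, variational inequality, minimum-norm fixed point.

## 1. Introduction

Let $C$ be a closed subspace of a real Hilbert space $H$, with orthogonal projection $P_C$. Given $0\le k<1$, one calls $T:C\to H$ *$k$-strictly pseudocontractive* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-y)-(Tx-Ty)\|^2,\qquad x,y\in C.$$

Suppose that its fixed point set $F(T)$ is nonempty. Jung [5] studied the problem

$$\min_{x\in F(T)}\ g(x),\qquad g(x)=\frac{\mu}{2}\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\tag{1.1}$$

where $A$ is strongly positive and $h'=\gamma f$ for a contraction $f$. The precise hypotheses are listed in Section 3. His explicit algorithm is

$$x_{n+1}=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))Ux_n,\qquad U=P_C(kI+(1-k)T).\tag{1.2}$$

It belongs to the family of Halpern-type iterations treated in [6, 10, 11]. His main theorem [5, Theorem 3.5] states that $\{x_n\}$ converges strongly to the solution of (1.1) if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{x_n\}$ is *weakly asymptotically regular*, meaning that $x_{n+1}-x_n$ tends weakly to $0$.

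The difficulty is that the last hypothesis does not directly give $\|x_n-Ux_n\|\to0$, which the usual demiclosedness argument requires. The proof in [5] therefore has four stages:

1. convergence of an implicitly defined net;
2. a comparison of that net with $\{x_n\}$ under an arbitrary Banach limit;
3. passage from Banach limits to an upper limit, by a lemma of Shioji and Takahashi [8];
4. a scalar recursion.

In this paper we replace the first three stages by one observation. If a subsequence of $\{x_n\}$ converges weakly to $v$, then so do all its shifts. Each shift lowers the asymptotic squared distance to $v$ by at least $\|v-Uv\|^2$. That distance cannot become negative, so $Uv=v$. Beyond elementary Hilbert space theory, the whole proof needs only the contraction principle.

The ingredients are classical. Lemma 2.2 is a two-sequence form of Opial's computation [7]. The use of weak asymptotic regularity and shifted subsequences comes from the theory of Picard iterates $U^nx$. The closest result there is Bruck's theorem [3] that these iterates converge weakly exactly when $U$ has a fixed point and they are weakly asymptotically regular; see [4] for spaces with Opial's condition. Our contribution is to apply this reasoning directly to the perturbed orbit (1.2). The surrounding contraction estimates and the final recursion follow the pattern of Xu [11] and Marino and Xu [6].

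## 2. Preliminaries and lemmas

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. If $K$ is nonempty, closed and convex, then $q\in K$ is the metric projection $P_Kx$ exactly when $\langle x-q,p-q\rangle\le0$ for all $p\in K$.

The first lemma is standard (see [2, 12]); we include its proof.

**Lemma 2.1.** *Let $C$ be a closed subspace of $H$, and let $T:C\to H$ be $k$-strictly pseudocontractive with $F(T)\ne\emptyset$. Put $S=kI+(1-k)T$ and $U=P_CS$. Then $U$ is nonexpansive, $F(U)=F(T)$, and this set is closed and convex.*

*Proof.* With $a=x-y$ and $b=Tx-Ty$,

$$\|Sx-Sy\|^2=k\|a\|^2+(1-k)\big(\|b\|^2-k\|a-b\|^2\big)\le\|a\|^2.$$

So $S$ and $U$ are nonexpansive. Clearly $F(T)=F(S)\subset F(U)$. If $Uv=v$, then $Sv-v\perp C$, so for $p\in F(T)$,

$$\|Sv-v\|^2+\|v-p\|^2=\|Sv-Sp\|^2\le\|v-p\|^2.$$

Hence $Sv=v$. Finally,

$$F(U)=\{x\in C:\|x-Uz\|^2\le\|x-z\|^2\text{ for all }z\in C\},$$

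where "$\supset$" follows by taking $z=x$. Each of these conditions is a continuous affine inequality in $x$. $\square$

**Lemma 2.2.** *Let $U:C\to C$ be nonexpansive. If $\{y_j\}$ and $\{z_j\}$ are bounded sequences in $C$ with $z_j\rightharpoonup v\in C$ and $z_j-Uy_j\to0$, then*

$$\limsup_j\|z_j-v\|^2+\|v-Uv\|^2\le\limsup_j\|y_j-v\|^2.$$

*Proof.* Since $\langle z_j-v,v-Uv\rangle\to0$, the left side equals

$$\limsup_j\|z_j-Uv\|^2=\limsup_j\|Uy_j-Uv\|^2\le\limsup_j\|y_j-v\|^2.\qquad\square$$

## 3. Main results

The following hypotheses and notation remain in force in this section.

- $C$ is a closed subspace of $H$. We leave aside the trivial case $C=\{0\}$.
- $T:C\to H$ is $k$-strictly pseudocontractive, $F:=F(T)\neq\emptyset$, and $U$ is as in Lemma 2.1.
- $A:C\to C$ is bounded, linear and self-adjoint, and $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ on $C$ for some $\overline\gamma>0$.
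- $f:C\to C$ is Lipschitz with constant $\alpha\in(0,1)$, and $u\in C$.
- $\mu\ge0$, $\gamma>0$ and $\beta:=1+\mu\overline\gamma-\gamma\alpha>0$.
- Statements about (1.1) assume that $h:C\to\mathbb R$ has gradient $\gamma f$. No other statement needs $h$.

These hypotheses cover those of [5], where $\mu>0$ and $\gamma\alpha<(1+\mu)\overline\gamma<1$.

Put $B=I+\mu A$ and $\tau=(1+\mu\|A\|)^{-1}$. Since $\overline\gamma\le\|A\|$, we have $\beta\tau\le1$. For $x\in C$ and $t>0$, define

$$Gx=Bx-u-\gamma f(x),\qquad Q_tx=t(u+\gamma f(x))+(I-tB)Ux.$$

Then $Q_tp=p-tGp$ for $p\in F$. Also,

$$Q_tx-Ux=t(u+\gamma f(x)-BUx)\to0\quad\text{as }t\to0,\text{ uniformly on bounded sets.}\tag{3.1}$$

We begin by identifying the limit.

**Proposition 3.1.** *Let $0<t\le\tau$.*

(i) *$Q_t$ is a contraction with constant $1-\beta t$.*

(ii) *There is exactly one $q\in F$ such that $w:=-Gq=u+\gamma f(q)-(I+\mu A)q$ satisfies*

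$$\langle w,p-q\rangle\le0,\qquad p\in F.\tag{3.2}$$

*This point is the unique solution of* (1.1).

(iii) *For every $x\in C$,*

$$\|Q_tx-q\|\le(1-\beta t)\|x-q\|+t\|w\|,\tag{3.3}$$

$$\|Q_tx-q\|^2\le(1-\beta t)\|x-q\|^2+2t\langle w,Q_tx-q\rangle.\tag{3.4}$$

*Proof.* (i) On unit vectors, the quadratic form of the self-adjoint operator $I-tB$ lies between $0$ and $1-t(1+\mu\overline\gamma)$. Hence $Q_t$ has Lipschitz constant at most $t\gamma\alpha+\|I-tB\|\le1-\beta t$.

(ii) For $q\in F$, condition (3.2) says that $q=P_F(q-\tau Gq)=P_FQ_\tau q$. The contraction $P_FQ_\tau:F\to F$ has exactly one fixed point.

Next, $G$ is the gradient of $g$, and $\langle Gx-Gy,x-y\rangle\ge\beta\|x-y\|^2$ by the hypotheses on $A$ and $f$. So for $p\in F$ and $d=p-q$,

$$g(p)-g(q)=\int_0^1\langle G(q+sd),d\rangle\,ds\ge-\langle w,d\rangle+\frac\beta2\|d\|^2\ge\frac\beta2\|d\|^2.$$

(iii) Write $Q_tx-q=a+tw$, where $a=Q_tx-Q_tq$. By (i), $\|a\|\le(1-\beta t)\|x-q\|$, which gives (3.3). For (3.4), use $\|a+tw\|^2\le\|a\|^2+2t\langle w,a+tw\rangle$ and $(1-\beta t)^2\le1-\beta t$. $\square$

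From now on $q$ and $w$ are as in (ii). We first recover [5, Theorem 3.2], on the implicit algorithm, by the classical argument of [1, 6]. It is not needed for the explicit algorithm.

**Theorem 3.2.** *For $0<t\le\tau$, let $x_t$ be the unique solution of $x_t=Q_tx_t$. Then $x_t\to q$ as $t\to0$.*

*Proof.* By (3.4), $\beta\|x_t-q\|^2\le2\langle w,x_t-q\rangle$. So the net is bounded, and $x_t-Ux_t\to0$ by (3.1). Every sequence of parameters tending to $0$ has a subsequence $\{t_j\}$ with $x_{t_j}\rightharpoonup v\in C$. Lemma 2.2 with $y_j=z_j=x_{t_j}$ gives $v\in F$. Therefore

$$\limsup_j\beta\|x_{t_j}-q\|^2\le2\langle w,v-q\rangle\le0.\qquad\square$$

We now turn to the explicit algorithm (1.2), which reads $x_{n+1}=Q_{\alpha_n}x_n$, and prove the main theorem, [5, Theorem 3.5].

**Theorem 3.3.** *Let $x_0\in C$, and let $\{x_n\}$ be given by* (1.2), *where $\{\alpha_n\}\subset(0,1)$ satisfies*

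(C1) $\alpha_n\to0$;

(C2) $\sum_n\alpha_n=\infty$.

*If $x_{n+1}-x_n\rightharpoonup0$, then $\{x_n\}$ converges strongly to the point $q\in F(T)$ that solves* (3.2) *and* (1.1).

*Proof.* After discarding finitely many terms, we may assume that $\alpha_n\le\tau$ for all $n$.

**Step 1.** *The sequence is bounded, and $x_{n+1}-Ux_n\to0$.*

By (3.3) and induction, $\|x_n-q\|\le\max\{\|x_0-q\|,\|w\|/\beta\}$. Now apply (3.1) and (C1).

**Step 2.** *We have $\limsup_n\langle w,x_n-q\rangle\le0$.*

Choose a subsequence along which the upper limit is attained and $x_{n_j}\rightharpoonup v\in C$. Weak asymptotic regularity gives $x_{n_j+m}\rightharpoonup v$ for each fixed $m\ge0$. Put

$$L_m=\limsup_j\|x_{n_j+m}-v\|^2.$$

By Step 1, Lemma 2.2 applies to $y_j=x_{n_j+m}$ and $z_j=x_{n_j+m+1}$. It gives

$$L_{m+1}+\|v-Uv\|^2\le L_m.$$

Thus $m\|v-Uv\|^2\le L_0<\infty$ for every $m$, and so $v\in F(U)=F$. The upper limit in question equals $\langle w,v-q\rangle$, which is nonpositive by (3.2).

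**Step 3.** *We have $x_n\to q$.*

Let $\varepsilon>0$. By Step 2 there is $N$ such that $2\langle w,x_{n+1}-q\rangle\le\beta\varepsilon$ for $n\ge N$. For these $n$, (3.4) yields

$$\|x_{n+1}-q\|^2-\varepsilon\le(1-\beta\alpha_n)\big(\|x_n-q\|^2-\varepsilon\big).$$

The factors $1-\beta\alpha_n$ are nonnegative, and $\prod_{n\ge N}(1-\beta\alpha_n)=0$ by (C2). Iterating, we obtain $\limsup_n\|x_n-q\|^2\le\varepsilon$. $\square$

The Banach limit estimate [5, Theorem 3.4] is no longer needed, but it too follows from the computation in Lemma 2.2. Here we use Takahashi's idea [9] of obtaining a fixed point as the mean of an orbit. Recall that a Banach limit is a positive, shift-invariant linear functional on $\ell^\infty$ that extends the ordinary limit.

**Theorem 3.4.** *Let $\{x_n\}$ be given by* (1.2), *with $x_0\in C$ and $\{\alpha_n\}\subset(0,1)$ satisfying* (C1). *Then $\operatorname{LIM}_n\langle w,x_n-q\rangle\le0$ for every Banach limit $\operatorname{LIM}$.*

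*Proof.* Step 1 above used only (C1), so its conclusions hold. By the Riesz representation theorem there is $v\in C$ with $\operatorname{LIM}_n\langle x_n-v,y\rangle=0$ for all $y\in C$. Shift invariance and Step 1 give

$$\begin{aligned}\operatorname{LIM}_n\|x_n-v\|^2+\|v-Uv\|^2&=\operatorname{LIM}_n\|x_{n+1}-Uv\|^2\\&=\operatorname{LIM}_n\|Ux_n-Uv\|^2\le\operatorname{LIM}_n\|x_n-v\|^2.\end{aligned}$$

So $v\in F$, and $\operatorname{LIM}_n\langle w,x_n-q\rangle=\langle w,v-q\rangle\le0$. $\square$

Since we allow $\mu=0$, the minimum-norm results [5, Corollaries 3.3 and 3.9] are special cases.

**Corollary 3.5.** *Let $q$ be the point of least norm in $F(T)$. The solutions of $x_t=(1-t)Ux_t$ converge strongly to $q$ as $t\to0^+$. If $\{\alpha_n\}\subset(0,1)$ satisfies* (C1) *and* (C2), *then every weakly asymptotically regular sequence in $C$ with $x_{n+1}=(1-\alpha_n)Ux_n$ also converges strongly to $q$.*

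*Proof.* Apply Theorems 3.2 and 3.3 with $\mu=0$, $u=0$, $f=0$, $h=0$ and $\gamma=1$. $\square$

**Remark 3.6.** (1) A convergent sequence is weakly asymptotically regular. Under (C1) and (C2), that hypothesis is therefore necessary as well as sufficient in Theorem 3.3.

(2) To show that $v\in F$, Step 2 uses only three properties of the sequence: boundedness, $x_{n+1}-Ux_n\to0$, and $x_{n+1}-x_n\rightharpoonup0$. These alone do not imply $\|x_n-Ux_n\|\to0$, as one sees by taking for $U$ the right shift on $\ell^2$ and $x_n=e_n$. This is why Lemma 2.2 is stated for two sequences.
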